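# On the Approximation Threshold of Budget Allocation with a Competitor

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget allocation, with or without a competitor, is a main application of multiset selection. Its known guarantees are at most $1-1/e$ outside a few special cases. We determine how far they can be improved. For every class of trial probabilities that is closed under restriction to consecutive trials, we give a variational formula for the best polynomial-time approximation ratio, assuming P ≠ NP. The probabilities may rise and fall arbitrarily and may differ from customer to customer, which covers the competitor model. We then apply the formula to the parameter $\beta$ used by Qian et al. (2018) to bound the DR-submodularity ratio. For unbounded capacities and probabilities at most $p$, the threshold exceeds $1-1/e$ exactly when $\beta>0$ and $p<1$. For $0<\beta<1$ and $p\to0$, we obtain its limit explicitly when there is no competitor, and prove that a competitor makes the limit strictly smaller.

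## Introduction

In budget allocation (Alon, Gamzu, and Tennenholtz 2012), an advertiser divides $k$ units among marketing channels. The $j$-th unit spent on channel $i$ buys a trial that activates each adjacent customer with probability $p_i^{(j)}$. Soma et al. (2014) added a competitor: after the competitor has reached a customer, the advertiser's probabilities for that customer drop to $q_i^{(j)}\le p_i^{(j)}$. Both objectives are monotone and submodular on the integer lattice. Partial enumeration achieves $1-1/e$ for both, and this is optimal if the probabilities are unrestricted (Feige 1998).

Qian et al. (2018) analyzed these problems through the DR-submodularity ratio $\beta_f$. Their Lemmas 5 and 6 show that $\beta_f\ge\beta$ if, in each probability sequence, every entry is at least $\beta$ times every later entry. Their algorithm POMS therefore has the same guarantee $\max\{1-e^{-\beta},(1-1/e)/2\}$ on both problems. We ask what the best possible guarantee is under this hypothesis, and whether it is really the same for the two problems.

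Later work leaves these questions open. Kuhnle et al. (2018) gave faster algorithms for general lattice functions, with ratios below $1-1/e$. Yoshida (2019) used curvature to exceed $1-1/e$ when each channel has a single trial probability, but needs bounded capacities and bounded customer degrees. The closest results concern concave coverage (Dudycz et al. 2020; Barman, Fawzi, and Fermé 2021), for which Fahrbach, Liaee, and Zadimoghaddam (2026) gave an accelerated method. They yield the tight ratio $(1-e^{-p})/p$ when all trials have the same probability $p$. There, trials are interchangeable. In our setting a good trial may be available only after many poor ones, and customers of one channel may disagree about which spending level is efficient.

Our contributions are the following.

- We define the *spreading ratio* of a channel (**Definition 3**). We prove a rounding lemma that serves all customers of a channel simultaneously (**Lemma 2**).
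- We give a polynomial-time algorithm that comes within any fixed $\epsilon$ of the smallest spreading ratio of a run of consecutive trials (**Theorem 1**), and a matching NP-hardness result (**Theorem 2**). Together they determine the threshold of every class closed under taking such runs (**Corollary 1**).
- For unbounded capacities, $0<\beta<1$ and $p\to0$, the threshold without a competitor tends to the root $R(\beta)\in(\beta,1)$ of
$$\rho^{\beta}(1-\rho)^{1-\beta}=\big((1-\beta)/e\big)^{1-\beta}.$$
With a competitor the limit is strictly smaller (**Theorem 3**). Both thresholds exceed $1-1/e$ exactly when $\beta>0$ and $p<1$ (**Theorem 4**).
- When only the probabilities and the capacities are bounded, we compute the threshold explicitly without a competitor and for arbitrary customer-dependent probabilities. The threshold with a competitor lies between the two (**Theorem 5**).

We next define the problems, and then give the algorithm, its analysis, the lower bound and the applications.

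## Preliminaries

**The General Problem.** Let $[n]=\{1,\dots,n\}$. For $\boldsymbol x\in\mathbb Z_+^n$, let $|\boldsymbol x|=\sum_i x_i$, and let $\boldsymbol\chi_i$ be the $i$-th unit vector. For a sequence $\pi\in[0,1]^c$ and $0\le j\le c$, write
$$F_\pi(j)=1-\prod\nolimits_{r\le j}(1-\pi_r).$$

**Definition 1** (Edge-Dependent Budget Allocation). *The input is a bipartite graph between sources $[n]$ and targets $T$, weights $w_t\ge0$, capacities $c_i$, a budget $k$, and a sequence in $[0,1]^{c_i}$ on each edge $(i,t)$. Let $F_{it}$ be the function $F_\pi$ of that sequence, with $F_{it}=0$ on non-edges. The task is to maximize*
$$f(\boldsymbol x)=\sum_{t\in T}w_t\Big(1-\prod_{i\in[n]}\big(1-F_{it}(x_i)\big)\Big)\tag{1}$$
*over integer vectors $\boldsymbol 0\le\boldsymbol x\le\boldsymbol c$ with $|\boldsymbol x|\le k$.*

All inputs are rational, and the sequences are listed explicitly. The optimal value is $OPT$. A class of instances has *threshold* $\rho$ if, for every fixed $\epsilon>0$, the ratio $\rho-\epsilon$ is achievable in polynomial time, while $\rho+\epsilon$ is not unless P = NP.

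**Definition 2** (Profile and Window). *A profile of length $c$ is a finite set $\Pi\subseteq[0,1]^c$. The profile of a source is the set of sequences on its edges. For $0\le a<b\le c$, the window $(a,b]$ of $\Pi$ is the profile $\{(\pi_{a+1},\dots,\pi_b):\pi\in\Pi\}$.*

**Plain Budget Allocation.** In the model without a competitor, all weights are 1 and every profile consists of one sequence.

**Budget Allocation with a Competitor.** Each source has two sequences $\pi'\le\pi$, which list its probabilities $q_i^{(j)}$ and $p_i^{(j)}$. The competitor first reaches target $t$ in trial $l$ with a given probability $\lambda_{t,l}$, where a value of $l$ above all capacities also stands for "never". Split $t$ into copies $(t,l)$ of weight $\lambda_{t,l}$. The objective then takes the form (1), and the profile of the source is contained in
$$\Pi(\pi,\pi')=\{(\pi_1,\dots,\pi_{l-1},\pi'_l,\dots,\pi'_c):1\le l\le c+1\}.$$
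Every window of such a profile has the same form.

We will use the following inequality for $\rho,z_1,\dots,z_n\in[0,1]$:
$$1-\prod\nolimits_i(1-\rho z_i)\ \ge\ \rho\Big(1-\prod\nolimits_i(1-z_i)\Big).\tag{2}$$
It holds because the left side is concave in $\rho$ and vanishes at $\rho=0$.

## The Proposed Approach

Fix $\rho\in(0,1)$. We give each source a probability distribution $\boldsymbol y_i$ on $\{0,\dots,c_i\}$, require $\sum_{i,j}jy_{ij}\le k$, and maximize the concave function
$$G_\rho(\boldsymbol y)=\sum_t w_t\Big(1-\exp\Big(\sum_{i,j}y_{ij}\ln\big(1-\rho F_{it}(j)\big)\Big)\Big).\tag{3}$$
Concave objectives of this exponential form were used for coverage by Dughmi, Roughgarden, and Yan (2011).

Sampling directly from $\boldsymbol y$ need not achieve $G_\rho(\boldsymbol y)$. We instead look for a different distribution $\boldsymbol z_i$ on $\{0,\dots,c_i\}$ with
$$\sum_j jz_{ij}=\sum_j jy_{ij},\qquad \sum_j z_{ij}\big(1-F_{it}(j)\big)\le\prod_j\big(1-\rho F_{it}(j)\big)^{y_{ij}}\quad\forall t\in T.\tag{4}$$
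This is a linear system in $\boldsymbol z_i$. The main task of the analysis is to show when it is feasible.

To meet the budget exactly, we use partial enumeration (Khuller, Moss, and Naor 1999) and pipage rounding (Ageev and Sviridenko 2004). For a feasible $\boldsymbol x^0$ and an integer $m$, the *residual instance* is defined as follows. Delete the sources in the support of $\boldsymbol x^0$, reduce the budget by $|\boldsymbol x^0|$, and multiply each $w_t$ by $\prod_i(1-F_{it}(x_i^0))$. The objective becomes $f'(\boldsymbol x)=f(\boldsymbol x^0+\boldsymbol x)-f(\boldsymbol x^0)$. Then lower each remaining capacity to the largest $j\le c_i$ with $f'(j\boldsymbol\chi_i)\le f(\boldsymbol x^0)/m$.

**Algorithm 1** Relax and Spread

**Input:** an instance of Definition 1. **Parameter:** $\epsilon\in(0,1)$, with $m=\lceil2/\epsilon\rceil$.

1. For each $\rho\in\{1/m,\dots,(m-1)/m\}$ and each feasible $\boldsymbol x^0$ with at most $m$ nonzero entries:
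   - (a) record $\boldsymbol x^0$ and form the residual instance;
   - (b) maximize (3) on the residual instance, obtaining $\boldsymbol y$;
   - (c) solve (4) for every source, and skip (d) if some system is infeasible;
   - (d) round $\boldsymbol z$ to $\boldsymbol x$ by Lemma 3, and record $\boldsymbol x^0+\boldsymbol x$.
2. Return the best recorded vector.

## Theoretical Analysis

We first introduce the quantity that governs approximability. We then prove the guarantee and the lower bound, and evaluate them on concrete classes.

### Spreading Ratio

For $\nu\in\mathbb R_+^c$ and $\pi\in[0,1]^c$, let $L_\nu(\pi)=\sum_{r=1}^c\nu_rF_\pi(r)$.

**Definition 3** (Spreading Ratio). *For a profile $\Pi$ of length $c$, $\rho(\Pi)$ is the largest $\rho\in[0,1]$ for which some $\nu\in\mathbb R_+^c$ satisfies*
$$\sum\nolimits_r r\nu_r\le c\qquad\text{and}\qquad 1-e^{-L_\nu(\pi)}\ge\rho F_\pi(c)\quad\forall\pi\in\Pi.\tag{5}$$

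We call $\nu$ a *witness* for $\rho$. The definition compares two uses of $c$ units. One funds a single source fully. The other funds, for every $r$, a Poisson number of sources, with mean $\nu_r$, up to level $r$. The same $\nu$ must work for all sequences in the profile.

**Remark 1.** *The maximum exists by compactness, and removing sequences cannot decrease it. By increasing $\nu_1$, we may assume $\sum_r r\nu_r=c$. Taking $\nu_c=1$ and all other entries zero gives $\rho(\Pi)\ge1-1/e$.*

In the next two lemmas, $\Pi$ has length $c$, and $\rho\in(0,1)$ is at most the spreading ratio of every window of $\Pi$. For $\pi\in\Pi$ and $a\le b$, define
$$S_\pi(a,b)=\prod\nolimits_{a<j\le b}(1-\pi_j),\qquad Q_\pi(a,b)=1-\rho+\rho S_\pi(a,b)>0.$$
We omit the subscript when $\pi$ is fixed. Since $S(a,a')S(a',b)=S(a,b)$ and $S\le1$,
$$S(a,a')\,Q(a',b)\le Q(a,b)\qquad(a\le a'\le b).\tag{6}$$

**Lemma 1.** *For integers $0\le a\le b\le c$ and $y\in(0,1)$, there is a random variable $X\in\{a,\dots,b\}$ such that $\mathbb E[X]=(1-y)a+yb$ and*
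$$\mathbb E[S_\pi(a,X)]\le Q_\pi(a,b)^y\qquad\forall\pi\in\Pi.$$

*Proof.* Fix $b$. For every $a<b$, choose a witness $\nu^a$ for the window $(a,b]$, so that
$$\sum_r r\nu^a_r=b-a,\qquad \sum_r\nu^a_r\big(1-S_\pi(a,a+r)\big)\ge-\ln Q_\pi(a,b)\quad\forall\pi\in\Pi.\tag{7}$$
Let $(X_\tau)_{\tau\ge0}$ be the Markov chain on $\{0,\dots,b\}$ that jumps from $a$ to $a+r$ at rate $\nu_r^a$ and is absorbed at $b$. It does not depend on $\pi$. By the first part of (7), $\mathbb E_a[b-X_\tau]=e^{-\tau}(b-a)$. Thus $X_\tau$ has the required mean when $y=1-e^{-\tau}$.

Now fix $\pi$, and let $u_\tau(a)=\mathbb E_a[S(a,X_\tau)]$. Since $S$ is multiplicative along the path, the backward equation is $\partial_\tau u_\tau=\mathcal Ku_\tau$ with $u_0\equiv1$, where
$$(\mathcal Kv)(a)=\sum_r\nu_r^a\big(S(a,a+r)v(a+r)-v(a)\big).$$
We compare $u_\tau$ with $U_\tau(a)=Q(a,b)^y$, where $y=1-e^{-\tau}$. For $\tau>0$, Eq. (6) and the concavity of $s\mapsto s^{1-y}$ give
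$$S(a,a+r)\frac{U_\tau(a+r)}{U_\tau(a)}\le S(a,a+r)^{1-y}\le1-(1-y)\big(1-S(a,a+r)\big).$$
By the second part of (7),
$$(\mathcal KU_\tau)(a)\le(1-y)\,U_\tau(a)\ln Q(a,b)=\partial_\tau U_\tau(a).$$
At $a=b$ both sides are zero. The off-diagonal entries of $\mathcal K$ are nonnegative, so $e^{s\mathcal K}$ is entrywise nonnegative for $s\ge0$. As $U_0=u_0$,
$$U_\tau-u_\tau=\int_0^\tau e^{(\tau-s)\mathcal K}\big(\partial_sU_s-\mathcal KU_s\big)\,ds\ \ge\ 0.$$
Taking $X=X_\tau$ proves the lemma. □

**Lemma 2.** *For every random variable $J\in\{0,\dots,c\}$, there is a random variable $X\in\{0,\dots,c\}$, never larger than the largest possible value of $J$, such that $\mathbb E[X]=\mathbb E[J]$ and*
$$\mathbb E[1-F_\pi(X)]\le\exp\big(\mathbb E[\ln(1-\rho F_\pi(J))]\big)\qquad\forall\pi\in\Pi.$$

*Proof.* Note that $1-F(j)=S(0,j)$ and $1-\rho F(j)=Q(0,j)$. We use induction on the size of the support of $J$. If $J$ is constant, take $X=J$.

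Otherwise, let $b$ be the largest value of $J$, let $y=\Pr[J=b]$, and let $J'$ be $J$ conditioned on $J<b$. The induction hypothesis for $J'$ gives a variable $X'<b$. Given $X'=a$, draw $X$ by Lemma 1 with parameters $a,b,y$. Then $\mathbb E[X]=(1-y)\mathbb E[J']+yb=\mathbb E[J]$. By Lemma 1 and Eq. (6),
$$\mathbb E[S(0,X)\mid X'=a]\le S(0,a)\,Q(a,b)^y\le S(0,a)^{1-y}Q(0,b)^y.$$
Jensen's inequality and the induction hypothesis now yield
$$\begin{aligned}\mathbb E[S(0,X)]&\le\mathbb E[S(0,X')]^{1-y}\,Q(0,b)^y\\&\le\exp\big((1-y)\mathbb E[\ln Q(0,J')]+y\ln Q(0,b)\big)=\exp\big(\mathbb E[\ln Q(0,J)]\big).\qquad\square\end{aligned}$$

### Approximation Guarantee

Lemma 2 gives the feasibility of (4). The following standard argument removes the randomness.

**Lemma 3.** *Given the rational distributions of independent variables $X_i\in\{0,\dots,c_i\}$ with $\sum_i\mathbb E[X_i]\le k$, one can find in polynomial time a feasible $\boldsymbol x$ with*
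$$f(\boldsymbol x)\ge\mathbb E[f(\boldsymbol X)]-\max\nolimits_i f(c_i\boldsymbol\chi_i).$$

*Proof.* The expectation is linear in the distribution of each $X_i$. One source at a time, replace this distribution by the best vertex of the polytope of distributions with the same mean. Each $X_i$ then takes at most two values $a_i\le b_i$, and
$$\mathbb E[f(\boldsymbol X)]=\sum\nolimits_tw_t\Big(1-\prod\nolimits_is_{it}(\mu_i)\Big),$$
where $\mu_i=\mathbb E[X_i]$ and $s_{it}$ is affine, nonnegative and nonincreasing on $[a_i,b_i]$.

Suppose that two means $\mu_i,\mu_j$ are interior to their intervals, and replace them by $\mu_i+\theta,\mu_j-\theta$. The expectation is convex in $\theta$. We can therefore move one of the two means to an endpoint without decreasing it. Repeating this leaves at most one nonconstant variable $X_i$. Setting that variable to $a_i$ respects the budget and loses at most $\sum_tw_tF_{it}(c_i)=f(c_i\boldsymbol\chi_i)$. □

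**Theorem 1.** *Let $\rho^*$ be the smallest spreading ratio of a window of the profile of a source. For every fixed $\epsilon\in(0,1)$, Algorithm 1 runs in deterministic polynomial time and returns a feasible $\boldsymbol x$ with $f(\boldsymbol x)\ge(\rho^*-\epsilon)\cdot OPT$.*

*Proof.* Let $\boldsymbol x^*$ be optimal. If it has at most $m$ nonzero entries, it is recorded. Otherwise, order its support greedily, each time adding the whole block $x_i^*\boldsymbol\chi_i$ of largest gain. Let $\boldsymbol x^0$ be the sum of the first $m$ blocks.

By (1), the gain of a block can only decrease when other blocks are added. Each remaining block thus has $f'(x_i^*\boldsymbol\chi_i)\le f(\boldsymbol x^0)/m$. Hence $\boldsymbol x^*-\boldsymbol x^0$ is feasible in the residual instance.

Consider the iteration with this $\boldsymbol x^0$ and the largest grid value $\rho\le\rho^*$. Such a value exists by Remark 1, and $\rho^*-1/m\le\rho\le1-1/m$. Applying (2) to the point masses at $\boldsymbol x^*-\boldsymbol x^0$ shows that the maximizer of (3) satisfies
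$$G_\rho(\boldsymbol y)\ge\rho\big(OPT-f(\boldsymbol x^0)\big).$$
Every window of the residual instance is a window of the original one. By Lemma 2, all systems (4) are feasible. Independent samples from their solutions satisfy the residual budget in expectation, and $\mathbb E[f'(\boldsymbol X)]\ge G_\rho(\boldsymbol y)$. By Lemma 3, the recorded vector has value at least
$$f(\boldsymbol x^0)+\rho\big(OPT-f(\boldsymbol x^0)\big)-f(\boldsymbol x^0)/m\ \ge\ \rho\cdot OPT\ \ge\ (\rho^*-\epsilon/2)\cdot OPT.$$

There are at most $m(1+\sum_ic_i)^m$ iterations. It remains to account for precision. The logarithms in (3) lie in $[-\ln m,0]$, and the ellipsoid method finds a feasible rational $\boldsymbol y$ within $\delta$ of the maximum in time polynomial in the input size and $\log(1/\delta)$. We round the products in (4) upward by at most $\delta$. The total loss is at most $\delta(1+n\sum_tw_t)$. Since $OPT$ is zero or at least $2^{-\mathrm{poly}}$, polynomially many bits keep this loss below $(\epsilon/2)\cdot OPT$ whenever $OPT>0$. □

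### Matching Lower Bound

We need Feige's (1998) gap for collections of every size, a form that goes back to Feige, Lovász, and Tetali (2004). For completeness, we derive it from the following version of Label Cover (Barman, Fawzi, and Fermé 2021, Proposition 3.2 of the arXiv version).

An instance is a regular $h$-uniform hypergraph with a map $\phi_{e,v}:[A]\to[B]$ for each edge $e$ and vertex $v\in e$. For all fixed $h\ge2$ and $\gamma>0$, there is a constant $B$ for which it is NP-hard to distinguish the following cases:

- some labeling of the vertices by $[A]$ makes all $h$ projected labels equal on every edge;
- under every labeling, at most a $\gamma$ fraction of the edges have two equal projected labels.

**Lemma 4.** *For every $\delta\in(0,1)$, given a set system and an integer $K$, it is NP-hard to distinguish (YES) some $K$ sets cover all elements, from (NO) every collection $\mathcal C$ of sets covers at most a fraction $1-e^{-|\mathcal C|/K}+\delta$ of the elements.*

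*Proof.* The elements are the pairs $(e,z)$, where $e$ is an edge and $z\in[h]^B$. There is a set for each vertex $v$ and label $a$. It contains $(e,z)$ if, for some $j$, $v$ is the $j$-th vertex of $e$ and $z_{\phi_{e,v}(a)}=j$. Let $K$ be the number of vertices. In the first case, the $K$ sets given by the labeling cover every element.

In the second case, let $\tau=|\mathcal C|/K$. We may assume $\tau\le\tau_0=\ln(1/\delta)$, since otherwise the claim is trivial. The collection assigns a list of labels to each vertex. Let $\ell_e$ be the total length of the lists on edge $e$. By regularity its average is $h\tau$, so at most a fraction $h\tau_0/D$ of the edges have $\ell_e>D$.

Call $e$ *colliding* if the projected lists of two of its vertices intersect. Choosing a random label from each nonempty list shows that at most a fraction $\gamma D^2$ of the edges are colliding and have $\ell_e\le D$. On a non-colliding edge, the uncovered fraction is at least $(1-1/h)^{\ell_e}$. By Jensen's inequality, the overall uncovered fraction is at least
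$$(1-1/h)^{h\tau}-h\tau_0/D-\gamma D^2.$$
Choosing $h$ large, then $D$ large, and then $\gamma$ small makes this at least $e^{-\tau}-\delta$ for all $\tau\le\tau_0$. □

**Theorem 2.** *Let $\Pi$ be a rational profile of length $c$ with $\rho(\Pi)<1$, and let $\epsilon>0$. It is NP-hard to achieve the ratio $\rho(\Pi)+\epsilon$ on instances in which every source has a profile contained in $\Pi$. The instances can be taken to be plain if $|\Pi|=1$, and to be competitor instances if $\Pi=\Pi(\pi,\pi')$.*

*Proof.* Discard the zero sequence if it is present. For each $\pi\in\Pi$, the function
$$g_\pi(\nu)=\big(1-e^{-L_\nu(\pi)}\big)/F_\pi(c)$$
is continuous and concave on the compact convex set $\mathcal N=\{\nu\ge0:\sum_r r\nu_r\le c\}$. Moreover, $\max_\nu\min_\pi g_\pi(\nu)=\rho(\Pi)$. By the minimax theorem, there is a rational probability vector $\omega$ on $\Pi$ such that
$$\sum\nolimits_\pi\omega_\pi g_\pi(\nu)\le\rho(\Pi)+\epsilon/3\qquad\forall\nu\in\mathcal N.\tag{8}$$

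Take a set system from Lemma 4, with universe $\Omega$ and with $\delta\sum_\pi\omega_\pi/F_\pi(c)\le\epsilon/3$. Create a source of capacity $c$ for each set. For each $o\in\Omega$ and $\pi\in\Pi$, create a target $(o,\pi)$ of weight $\omega_\pi/(|\Omega|F_\pi(c))$. Join it to the sets containing $o$, by edges carrying $\pi$. Let $k=cK$.

In the YES case, funding the $K$ covering sets fully gives value at least 1.

In the NO case, let $\boldsymbol x$ be feasible and put $\nu_r=|\{i:x_i=r\}|/K$, so that $\nu\in\mathcal N$. Fix $\pi$, and form $\mathcal C$ by including each set $i$ independently with probability $F_\pi(x_i)$. The activation probability of $(o,\pi)$ is the probability that $\mathcal C$ covers $o$, and $\mathbb E|\mathcal C|=KL_\nu(\pi)$. Lemma 4, Jensen's inequality and (8) give
$$f(\boldsymbol x)\le\sum_\pi\frac{\omega_\pi}{F_\pi(c)}\big(1-e^{-L_\nu(\pi)}+\delta\big)\le\rho(\Pi)+2\epsilon/3.$$
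An algorithm with ratio $\rho(\Pi)+\epsilon$ would distinguish the two cases.

If $|\Pi|=1$, all weights are equal, so the instance is plain after scaling. If $\Pi=\Pi(\pi,\pi')$, choose one index $l$ for each sequence in $\Pi$. Merge the copies of $o$ into one target, with $\lambda_{o,l}$ proportional to their weights. This only rescales $f$. The resulting $\lambda_{o,l}$ do not depend on $o$, so a single channel of the competitor can produce them. □

**Corollary 1.** *Let $\mathcal P$ be a class of rational profiles that contains every window of each of its members. The instances whose profiles are contained in members of $\mathcal P$ have threshold $\inf_{\Pi\in\mathcal P}\rho(\Pi)$.*

### Applications of the Threshold

Fix rational $\beta\in[0,1]$ and $p\in(0,1]$. Call a sequence *admissible* if all its entries are at most $p$ and $\pi_j\ge\beta\pi_r$ whenever $j\le r$. The second condition is the hypothesis under which Lemmas 5 and 6 of Qian et al. (2018) give $\beta_f\ge\beta$.

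Let $\rho_{\rm plain}$, $\rho_{\rm comp}$ and $\rho_{\rm edge}$, with arguments $(\beta,p,c)$, be the thresholds of the three models when all input sequences are admissible and all capacities are at most $c$. We allow $c=\infty$. Corollary 1 applies to each model. In particular,
$$\rho_{\rm comp}(\beta,p,c)=\inf\{\rho(\Pi(\pi,\pi')):\ \pi'\le\pi\text{ admissible, of length at most }c\}.$$
If $\pi'\le\pi$ are admissible, so is every sequence in $\Pi(\pi,\pi')$. Hence
$$1-1/e\le\rho_{\rm edge}\le\rho_{\rm comp}\le\rho_{\rm plain}.$$

We may use real sequences in these infima. Indeed, admissible sequences and pairs of a given length form rational polytopes, and $\rho(\Pi)$ is upper semicontinuous in the entries because (5) is a closed condition with $\nu$ in a compact set.

The next lemma explains why a competitor hurts: two kinds of customers are harder to serve than their average.

**Lemma 5.** *Let $\pi,\pi^+,\pi^-$ have length $c$, with $\pi\neq0$ and $F_{\pi^+}+F_{\pi^-}=2F_\pi$. Suppose $F_\pi(r)\le r\xi/c$ for all $r$, and let $d=F_{\pi^+}(c)-F_\pi(c)$. Every profile $\Pi$ containing $\pi^+$ and $\pi^-$ satisfies*
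$$\rho(\Pi)\le\frac{1-e^{-\xi}}{F_\pi(c)}-\frac{d^2}{8}.$$

*Proof.* Write $F=F_\pi(c)$, $\rho=\rho(\Pi)$ and $\rho_0=(1-e^{-\xi})/F$. A witness has $L_\nu(\pi^+)+L_\nu(\pi^-)\le2\xi$. Multiplying the two inequalities $1-\rho(F\pm d)\ge e^{-L_\nu(\pi^\pm)}$ gives
$$(1-\rho F)^2-\rho^2d^2\ge e^{-2\xi}=(1-\rho_0F)^2.$$
Thus $(\rho_0-\rho)\cdot F(1-\rho F+e^{-\xi})\ge\rho^2d^2$. The factor multiplying $\rho_0-\rho$ lies in $(0,2]$, and $\rho\ge1/2$. □

**Unbounded Capacities.** For $b\in(0,1)$, define
$$\Psi_b(\xi)=\begin{cases}\xi,&0\le\xi\le1-b,\\ 1-b\,e^{-(\xi-1+b)/b},&\xi\ge1-b.\end{cases}$$

**Lemma 6.** *The equation $\rho^b(1-\rho)^{1-b}=((1-b)/e)^{1-b}$ has a unique root $R(b)$ in $(b,1)$, which is continuous in $b$. Moreover, $R(b)=\min_{\xi>0}(1-e^{-\xi})/\Psi_b(\xi)$, and the minimum is attained at some $\xi^*>1-b$.*

*Proof.* The left side of the equation decreases strictly to 0 on $[b,1]$. At $\rho=1/(2-b)>b$ it equals $(1-b)^{1-b}/(2-b)$, which exceeds the right side because $e^{1-b}>2-b$. So the root $R$ is unique, is continuous in $b$, and exceeds $1/(2-b)$.

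For $\xi\ge1-b$, the weighted AM-GM inequality gives
$$1-R\Psi_b(\xi)=(1-b)\frac{1-R}{1-b}+b\,Re^{-(\xi-1+b)/b}\ge\Big(\frac{1-R}{1-b}\Big)^{1-b}R^be^{1-b-\xi}=e^{-\xi}.$$
Equality holds at $\xi^*=1-b+b\ln\frac{R(1-b)}{1-R}$, and $\xi^*>1-b$ since $R>1/(2-b)$. On $(0,1-b]$ the quotient is $(1-e^{-\xi})/\xi$, which is decreasing. □

**Theorem 3.** *For $0<\beta<1$ there is $\eta(\beta)>0$ such that, for all $0<p<1$,*
$$R\big(\beta(1-p)\big)\le\rho_{\rm plain}(\beta,p,\infty)\le R(\beta),\qquad \rho_{\rm comp}(\beta,p,\infty)\le R(\beta)-\eta(\beta).$$
*In particular, $\rho_{\rm plain}\to R(\beta)$ as $p\to0$, and $\rho_{\rm comp}<\rho_{\rm plain}$ for all sufficiently small $p$.*

*Proof.* **[Part I]** We prove the lower bound. Let $b=\beta(1-p)$, let $\pi\ne0$ be admissible of length $c$, and put $s=\max_rF_\pi(r)/r$. Concentrating $\nu$ on a maximizing $r$ gives $L_\nu(\pi)=cs$. By Lemma 6, it suffices to show $F_\pi(c)\le\Psi_b(cs)$. This is immediate if $cs\le1-b$.

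Otherwise, interpolate $F_\pi$ linearly, so that $F_\pi(x)\le sx$ on $[0,c]$. Since $\pi_j\le\pi_1/\beta\le s/\beta$, on each interval $(j-1,j)$ we have
$$\frac{F_\pi'}{1-F_\pi}\le\frac{\pi_j}{1-\pi_j}\le\frac sb.$$
At $x_0=(1-b)/s<c$ we have $1-F_\pi(x_0)\ge b$. Hence $1-F_\pi(c)\ge be^{-(c-x_0)s/b}=1-\Psi_b(cs)$.

**[Part II]** We construct the hard sequences. Take $\xi^*$ from Lemma 6 with $b=\beta$. Let $\Phi:[0,\xi^*]\to[0,1)$ be continuous and piecewise smooth, with $\Phi(0)=0$ and with hazard rate $\Phi'/(1-\Phi)$ in $[1,1/\beta]$. Define its *sampled sequence* by $F_\pi(j)=\Phi(j\xi^*/c)$ for $0\le j\le c$. The entries of this sequence lie in
$$\big[\,1-e^{-\xi^*/c},\ 1-e^{-\xi^*/(\beta c)}\,\big].$$
By concavity, the left endpoint is at least $\beta$ times the right one. So the sequence is admissible once $c\ge\xi^*/(\beta p)$.

The hazard rate of $\Psi=\Psi_\beta$ is $1/(1-\xi)$ up to $1-\beta$, and $1/\beta$ afterwards. Also $\Psi(\xi)\le\xi$. Applying Lemma 5 to its sampled sequence $\pi$, with $\pi^\pm=\pi$, gives $\rho_{\rm plain}\le R(\beta)$.

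For the competitor, let $\varphi$ be 0 up to $(1-\beta)/3$, be 1 from $2(1-\beta)/3$ on, and be linear in between. Define $\Psi^\pm$ by
$$1-\Psi^\pm=(1-\Psi)(1\mp\delta\varphi).$$
The hazard rate of $\Psi^\pm$ differs from that of $\Psi$ by $\pm\delta\varphi'/(1\mp\delta\varphi)$. Where $\varphi'\ne0$, the hazard rate of $\Psi$ lies in a compact subinterval of $(1,1/\beta)$. So for some $\delta>0$ depending only on $\beta$, both sampled sequences $\pi^\pm$ are admissible, and $\pi^-\le\pi^+$.

Since $\Psi^++\Psi^-=2\Psi$, Lemma 5 applies to $\Pi(\pi^+,\pi^-)$. It gives the claim with $\eta(\beta)=\delta^2(1-\Psi(\xi^*))^2/8$. □

Table 1 compares the limit with the earlier guarantees.

| $\beta$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| POMS bound from $\beta_f\ge\beta$ | 0.316 | 0.316 | 0.393 | 0.528 | 0.593 |
| Partial enumeration | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
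| Limiting threshold $R(\beta)$ | 0.653 | 0.687 | 0.757 | 0.851 | 0.928 |

Table 1: Plain budget allocation with unbounded capacities, as $p\to0$.

**Remark 2.** *The function $\Psi_\beta$ is concave, so the hard plain instances above are DR-submodular and have $\beta_f=1$. Thus the hypothesis on the probabilities in Theorem 3 cannot be replaced by $\beta_f\ge\beta$. For small probabilities, the threshold is determined by the lower bound that Qian et al. give for $\beta_f$, and not by $\beta_f$ itself.*

**Theorem 4.** *For $c=\infty$, each of the three thresholds exceeds $1-1/e$ if and only if $\beta>0$ and $p<1$. For every $c$, each is at least $(1-e^{-\beta p})/p$, with equality when $\beta=1$.*

*Proof.* Let $\pi$ be admissible of length $c$, and write $F=F_\pi(c)$. The witnesses below do not depend on $\pi$, so they give lower bounds on $\rho_{\rm edge}$.

Let $\rho=(1-e^{-\beta p})/p$. By convexity, $1-\rho\pi_j\ge e^{-\beta\pi_j}\ge e^{-\pi_1}$. Eq. (2) then gives $1-\rho F\ge e^{-c\pi_1}$, so $\nu=c\boldsymbol\chi_1$ is a witness for $\rho$. The one-entry sequence $(p)$ has ratio $(1-e^{-p})/p$. This proves the second statement, and also settles the case $p=1$.

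If $\beta=0$, Theorem 3 and Lemma 6 bound $\rho_{\rm plain}$ by $R(b)\le(1-1/e)/\Psi_b(1)\le(1-1/e)/(1-b)$ for every rational $b\in(0,1)$. So all three thresholds equal $1-1/e$.

Finally, suppose $b=\beta(1-p)>0$. Then $c\pi_1\ge\beta\sum_j\pi_j\ge-b\ln(1-F)$. For $\theta\in(0,1)$, the vector $\nu=\theta c\boldsymbol\chi_1+(1-\theta)\boldsymbol\chi_c$ therefore satisfies
$$L_\nu(\pi)\ge(1-\theta)F-\theta b\ln(1-F).$$
Let $F_0=1-e^{-2/b}$. If $F\ge F_0$, then $L_\nu(\pi)\ge(1+\theta)F$, so $(1-e^{-L_\nu(\pi)})/F\ge1-e^{-1-\theta}$. If $0<F<F_0$, this quotient is at least $(1-e^{-(1-\theta)F_0})/F_0$. For a small $\theta$ depending only on $b$, both bounds exceed $1-1/e$. □

For equal probabilities and no competitor, the value at $\beta=1$ is the one known from concave coverage.

**Bounded Capacities.** We now take $\beta=0$, so that the probabilities may come in any order.

**Theorem 5.** *Let $0<p<1$ and $2\le c<\infty$. Put $s_m=p/(1+(m-1)p)$ and $\Lambda_m(\rho)=-\ln\big(1-\rho(1-(1-p)^m)\big)$. Then*
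$$\rho_{\rm plain}(0,p,c)=\min_{1\le m\le c}\frac{1-e^{-cs_m}}{1-(1-ms_m)(1-p)^{c-m}},\tag{9}$$
*and $\rho_{\rm edge}(0,p,c)$ is the unique root in $(0,1)$ of*
$$\Lambda_c(\rho)/p+\sum\nolimits_{m=1}^{c-1}\Lambda_m(\rho)=c.\tag{10}$$
*Moreover, $\rho_{\rm edge}\le\rho_{\rm comp}<\rho_{\rm plain}$, and $\rho_{\rm comp}=\rho_{\rm edge}$ when $c=2$.*

*Proof.* It suffices to consider profiles of length exactly $c$. Indeed, prepend $a$ zeros to a profile of length $c'=c-a$, and let $\nu$ be a witness for the result. Put $\nu'_r=\nu_{a+r}$ and $N=\sum_r\nu'_r$. Then $\sum_r r\nu'_r\le\min\{c'N,\,c'+a-aN\}\le c'$, so $\nu'$ is a witness for the original profile.

**[Part I]** We prove (9). Let $\rho$ be its right side, and let $B_m(s)=1-(1-ms)(1-p)^{c-m}$. The sequence
$$\pi_j=\frac{s_m}{1-(j-1)s_m}\quad(j\le m),\qquad \pi_j=p\quad(j>m)\tag{11}$$
has entries at most $p$, and satisfies $F_\pi(r)\le rs_m$ and $F_\pi(c)=B_m(s_m)$. Lemma 5 gives $\rho_{\rm plain}\le\rho$.

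Conversely, let $\pi\ne0$ be admissible and $s=\max_rF_\pi(r)/r\le p=s_1$. As before, we need $1-e^{-cs}\ge\rho F_\pi(c)$. If $s\le s_c$, this follows from $F_\pi(c)\le cs$ and the term $m=c$ of (9). If $s_{m+1}\le s\le s_m$, then $F_\pi(c)\le B_m(s)$. Since $B_m(s_{m+1})=B_{m+1}(s_{m+1})$, the concave function $1-e^{-cs}-\rho B_m(s)$ is nonnegative at both ends of this interval, and hence throughout it.

**[Part II]** We prove the strict inequality. By (2), the term $m=1$ of (9) is at least $(1-e^{-p})/p$. The term $m=c$ is smaller than this, because $cs_c>p$. So the minimum is attained at some $m\ge2$, and the corresponding sequence (11) has $0<\pi_1<p$.

Obtain $\pi^\pm$ by changing $\pi_1$ by a small $\pm\delta$. Each $F_\pi(r)$ is affine in $\pi_1$, and $F_\pi(c)$ is strictly increasing in it. Lemma 5, applied to $\Pi(\pi^+,\pi^-)$, gives $\rho_{\rm comp}<\rho_{\rm plain}$.

**[Part III]** We prove (10). Its left side increases strictly from 0 at $\rho=0$ to more than $c$ at $\rho=1$, so there is a unique root $\hat\rho$.

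Let $\pi^m$ consist of $c-m$ zeros followed by $m$ entries $p$. Given $\nu$, put $N_m=\nu_{c-m+1}+\dots+\nu_c$ and $L_m=L_\nu(\pi^m)$, with $L_0=0$. Conditioning on the first nonzero trial gives $L_m=pN_m+(1-p)L_{m-1}$. Therefore
$$\sum_r r\nu_r=\sum_{m=1}^cN_m=L_c/p+\sum_{m=1}^{c-1}L_m.\tag{12}$$
A witness for $\rho$ on $\{\pi^1,\dots,\pi^c\}$ has $L_m\ge\Lambda_m(\rho)$ for all $m$. By (12), this profile has ratio at most $\hat\rho$.

For the converse, write $\Lambda_m=\Lambda_m(\hat\rho)$ and set $N_m=(\Lambda_m-(1-p)\Lambda_{m-1})/p$. Successive increments of $1-(1-p)^m$ shrink by the factor $1-p$, and $z\mapsto-\ln(1-\hat\rho z)$ is convex. Hence
$$\Lambda_{m+1}-\Lambda_m\ge(1-p)(\Lambda_m-\Lambda_{m-1}),$$
that is, $0\le N_1\le\dots\le N_c$. These numbers define $\nu\ge0$ with $L_m=\Lambda_m$, and $\sum_r r\nu_r=c$ by (12).

The function $L_\nu(\pi)+\ln(1-\hat\rho F_\pi(c))$ is concave in each entry of $\pi$ separately. Its minimum over $[0,p]^c$ is thus attained at a vertex. A vertex with $m$ entries $p$ has $F_\pi(r)\ge F_{\pi^m}(r)$ for all $r$, with equality at $r=c$. The minimum is therefore nonnegative, and $\nu$ is a witness for $\hat\rho$ on every admissible profile of length $c$.

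Finally, for $c=2$ the competitor profile $\Pi((p,p),(0,p))$ contains both $\pi^1$ and $\pi^2$, so $\rho_{\rm comp}=\hat\rho$. □

For $p=1/2$ and $c=2$, a competitor lowers the threshold from about $0.730$ to about $0.720$. The budget allocation experiments of Qian et al. (2018) use probabilities at most $1/2$ and capacity 5. For these bounds, the plain threshold is $\frac65(1-e^{-5/6})\approx0.678$. The threshold with a competitor is strictly smaller, but at least $\rho_{\rm edge}\approx0.664$.

## Conclusion

We have determined the approximation threshold of budget allocation for every window-closed class of probabilities, including classes with a competitor or with arbitrary customer-dependent probabilities. Under the hypothesis of Qian et al. (2018) with $\beta>0$, any cap $p<1$ on the probabilities permits a ratio above $1-1/e$. Their two applications, which share one guarantee, can have different thresholds. Since $f$ can be evaluated exactly, the lower bounds also apply to randomized algorithms, such as POMS with polynomially many iterations, unless NP = RP.

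We have not found a closed form for $\rho_{\rm comp}$ in general. Classes that are not window-closed also remain open, as Theorems 1 and 2 need not match for them.
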